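\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Optimal Worst-Case Cost of Inner Iterations in BFBt Preconditioning of Symmetric Double Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BFBt preconditioner for a double saddle-point system requires two solves with $CC^T$ per iteration, where $C$ is the trailing constraint block. We determine the worst-case cost of replacing these solves by iterations, for symmetric systems with positive definite leading block and Schur complements. Let $\chi$ bound the condition number of the first Schur complement, let $\mu$ bound the eigenvalues obtained with exact BFBt, and let $\beta$ bound the condition number of $CC^T$ under an inner preconditioner. For $\chi\ge\mu\ge2$ and $\beta\ge2$, a relative error $\varepsilon\le1/20$ in the natural energy norm requires
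\[
\Theta\bigl(\sqrt{\beta\mu}\,\log(4\chi/\mu)\,\log(1/\varepsilon)\bigr)
\]
applications of the inner preconditioner. The lower bound holds for every randomized method that accesses $C$, $C^T$ and the inner preconditioner through a dimension-independent number of matrix-vector products, even if all other work is free. A residual-corrected BFBt preconditioner attains it, including the leading constant as $\chi/\mu\to\infty$ and $\varepsilon\to0$. For the Marker-and-Cell discretization of the Stokes--Darcy equations with mesh size $h$, we show that a fixed number of cycles of a uniformly convergent aggregation two-grid method, used in the uncorrected formula, gives a condition number of order at least $h^{-4}$.

\medskip\noindent
{\em Keywords:} double saddle-point system; BFBt; inner-outer iterations; complexity lower bound; Schur complement; Stokes--Darcy equations
\end{abstract}

\section{Introduction}\label{sec:intro}

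We are concerned with the iterative solution of the double saddle-point system
\begin{equation}\label{eq:system}
\underbrace{\begin{bmatrix}A&B^T&0\\ B&-D&C^T\\ 0&C&0\end{bmatrix}}_{\mathcal K}
\begin{bmatrix}u\\ v\\ w\end{bmatrix}
=\begin{bmatrix}b\\ c\\ d\end{bmatrix},
\end{equation}
whose diagonal blocks have orders $n$, $m$ and $p$. Except in Section~\ref{sec:mac}, the following hypotheses are in force:
\begin{itemize}
\item $A$ is symmetric positive definite and $D$ is symmetric positive semidefinite;
\item the Schur complement $S_1=D+BA^{-1}B^T$ is positive definite;
\item $C$ has full row rank, so that $L=CC^T$ and the nested Schur complement $S_2=CS_1^{-1}C^T$ are positive definite.
\end{itemize}
Practical block preconditioners approximate an ideal one, such as $\mathcal M_D=\operatorname{diag}(A,S_1,S_2)$; see \cite{BG} for eigenvalue bounds. Greif \cite{Greif} considers exact solves with $A$ and $S_1$, and approximates $S_2^{-1}$ by Elman's BFBt formula \cite{Elman,EHSST},
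\begin{equation}\label{eq:bfbt}
\widehat S_2^{-1}=L^{-1}CS_1C^TL^{-1}.
\end{equation}
He relates the spectra of the preconditioned block matrices to that of $\widehat S_2^{-1}S_2$, and shows that under the above hypotheses the eigenvalues of the latter are at least $1$. He identifies inexpensive solves with $L$ as the key to the approach and suggests multigrid for them. The analysis and the experiments in \cite{Greif} use exact solves with $L$. Multigrid inner solvers are common in other uses of BFBt; see, e.g., \cite{RSG}.

Our question is how inexpensive these inner solves can be made. Suppose that the eigenvalues of $\widehat S_2^{-1}S_2$ are at most $\mu$, and that a preconditioner $Q\approx L^{-1}$ reduces the condition number of $L$ to $\beta$. With exact inner solves, $\mathcal O(\sqrt\mu\log(1/\varepsilon))$ outer iterations give a relative error $\varepsilon$. One might hope that $\mathcal O(\sqrt\beta)$ applications of $Q$ per outer iteration are enough, perhaps with the help of warm starts, recycling, or a different outer method. We show that they are not. If $\chi$ bounds the condition number of $S_1$, then for $\chi\ge\mu\ge2$, $\beta\ge2$ and $\varepsilon\le1/20$, the worst-case number of applications of $Q$ for methods based on matrix-vector products has order
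\begin{equation}\label{eq:order}
\sqrt{\beta\mu}\,\log(4\chi/\mu)\,\log(1/\varepsilon).
\end{equation}
The two logarithms multiply. Thus, even when $\mu=\beta=2$, the cost of each digit of accuracy is unbounded as $\chi$ grows. We also find the asymptotically sharp leading constant, and attain it by adding a residual term to \eqref{eq:bfbt}.

Several earlier results are close to ours. Braess and Peisker \cite{BP} observed that squaring a preconditioner need not preserve spectral equivalence, and that sufficiently accurate inner iterations restore it. Their analysis concerns a particular construction and does not exclude cheaper methods. For minimization under affine constraints, Salim et al.\ \cite{SCKR}, building on Scaman et al.\ \cite{Scaman}, proved that the optimal number of products with $C$ and $C^T$ has order $\sqrt{\beta\chi}\log(1/\varepsilon)$ for span-based first-order methods, with $Q=I$; see also \cite{LG}. Their problem class places no restriction on $\mu$, and their bound corresponds to the endpoint $\mu=\chi$ of \eqref{eq:order}. For a single positive definite system, the optimal order is now known for all randomized methods \cite{DEM,Shamir}. Finally, Kelner et al.\ \cite{Kelner} obtain a product of square roots and logarithms as a deterministic lower bound for objectives that are sums of noninteracting terms on separated scales. In their model only the sum can be queried, and they note that the cost becomes additive when the terms are accessible separately. In our example $S_2$ is a sum of two noncommuting terms, and the method may apply each of them separately.

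Section~\ref{sec:inexact} specifies the cost model and states the main theorem. Section~\ref{sec:upper} analyzes the corrected preconditioner, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:mac} shows that the sensitivity to inner solves is present in the Stokes--Darcy problem of \cite{Greif}. Section~\ref{sec:conc} discusses the scope of the results. Arithmetic is exact throughout, logarithms are natural, and $\|x\|_M=(x^TMx)^{1/2}$.

\section{An inexact $CC^T$}\label{sec:inexact}

\subsection{Problems and methods}

We call a system \eqref{eq:system}, together with a symmetric positive definite matrix $Q$, {\em admissible} if it satisfies the hypotheses of Section~\ref{sec:intro} and
\begin{equation}\label{eq:admissible}
\operatorname{spec}(S_1)\subset[1,\chi],\qquad
\operatorname{spec}(\widehat S_2^{-1}S_2)\subset[1,\mu],\qquad
\operatorname{spec}(QL)\subset[1,\beta].
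\end{equation}
The left endpoints of the first and third intervals are normalizations. Since $CS_1C^T\preceq\chi L$ and $S_2\preceq L$, the second condition always holds with $\mu=\chi$. Nothing is lost, therefore, by assuming $\mu\le\chi$.

A {\em method with budget $(k,K)$} is given $A$, $B$, $D$, the right-hand side, and the numbers $\chi,\mu,\beta,\varepsilon$. It may apply $Q$ to at most $k$ vectors, and each of $C$ and $C^T$ to at most $K$ vectors. These vectors, and the output $x=(u,v,w)$, may be arbitrary measurable functions of the data, the previous answers and a random seed. In particular, all operations with $A$ and $S_1$ are free.

The method is {\em successful} if for every admissible problem, of any dimensions, it achieves
\begin{equation}\label{eq:goal}
\|x-x_*\|_{\mathcal M_D}\le\varepsilon\|x_*\|_{\mathcal M_D}
\end{equation}
with probability at least $1/2$, where $x_*=(u_*,v_*,w_*)$ is the solution. We denote by $N=N(\chi,\mu,\beta,\varepsilon)$ the smallest $k$ such that a successful method with budget $(k,K)$ exists for some finite $K$. The number $K$ may be as large as we like, but it may not depend on the dimensions; otherwise a method could recover $C$ entirely.

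Block elimination turns \eqref{eq:system} into
\begin{equation}\label{eq:elim}
\begin{gathered}
S_2w=d-CS_1^{-1}(BA^{-1}b-c),\\
v=S_1^{-1}(C^Tw+BA^{-1}b-c),\qquad u=A^{-1}(b-B^Tv).
\end{gathered}
\end{equation}
If $v$ and $u$ are computed from an approximate $w$, then
$\|u-u_*\|_A\le\|v-v_*\|_{S_1}=\|w-w_*\|_{S_2}$. Hence
\begin{equation}\label{eq:back}
\|x-x_*\|_{\mathcal M_D}\le\sqrt3\,\|w-w_*\|_{S_2}.
\end{equation}
Taking $w=0$ shows that $\|x_*\|_{\mathcal M_D}\le\sqrt3\,\|w_*\|_{S_2}$ when $b=0$ and $c=0$.

\subsection{The number of inner iterations}

For $t>1$, denote the Chebyshev convergence factor and rate by
\[
\rho(t)=\frac{\sqrt t-1}{\sqrt t+1},\qquad \theta(t)=-\log\rho(t).
\]
For $t\ge2$ we have $2/\sqrt t\le\theta(t)\le2.5/\sqrt t<1.77$.

\begin{theorem}\label{thm:main}
Let $\chi\ge\mu\ge2$, $\beta\ge2$ and $0<\varepsilon\le1/20$, and set $\Lambda=\log(4\chi/\mu)$.
\begin{itemize}
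\item Every successful method with budget $(k,K)$ satisfies
\begin{equation}\label{eq:lower}
\min\{k,K\}\ge
\max\left\{1,\left\lfloor\frac{\Lambda}{\theta(\beta)}\right\rfloor\right\}
\left\lfloor\frac{\log(1/(2\varepsilon))}{\theta(\mu)}\right\rfloor.
\end{equation}
\item There is a deterministic successful method with
\begin{equation}\label{eq:upper}
\max\{k,K\}\le\Bigl(1+\frac1\Lambda\Bigr)^2\,
\frac{\Lambda+2\log\Lambda+11}{\theta(\beta)}\cdot
\frac{\log(1/\varepsilon)+4}{\theta(\mu)}.
\end{equation}
\end{itemize}
Consequently, $N$ lies between two absolute positive multiples of \eqref{eq:order}, and
\begin{equation}\label{eq:sharp}
N=(1+o(1))\,\frac{\log(\chi/\mu)}{\theta(\beta)}\cdot\frac{\log(1/\varepsilon)}{\theta(\mu)}
\end{equation}
as $\chi/\mu\to\infty$ and $\varepsilon\to0$, uniformly in $\mu\ge2$ and $\beta\ge2$.
\end{theorem}

The last two assertions follow from \eqref{eq:lower}, \eqref{eq:upper} and the bounds on $\theta$. Note that the second factor in \eqref{eq:lower} is at least $1$, because $\log10>1.77$.

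To leading order, the second fraction in \eqref{eq:sharp} is the worst-case number of conjugate gradient iterations for condition number $\mu$. The first is the cost of two Chebyshev solves with $L$ to relative accuracy $\sqrt{\mu/\chi}$. In this limit, no other method improves on such a nested iteration even by a constant factor.

\section{Corrected BFBt preconditioning}\label{sec:upper}

\subsection{Eigenvalue analysis}

Let $\widetilde Q$ and $Q'$ be symmetric approximations of $L^{-1}$, an accurate one and a crude one, with
\begin{equation}\label{eq:inner}
\operatorname{spec}(\widetilde QL)\subset[1-\delta,1+\delta],\qquad
\operatorname{spec}(Q'L)\subset[1,4],
\end{equation}
where $0<\delta<1$. Direct substitution in \eqref{eq:bfbt} gives
$Y_0=\widetilde QCS_1C^T\widetilde Q$. We add a term that measures the residual of the inner solve:
\begin{equation}\label{eq:corrected}
Y=(1+t)Y_0+(1+t^{-1})\chi\,(I-\widetilde QL)Q'(I-L\widetilde Q),
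\qquad t=\frac{2\delta\sqrt\chi}{\sqrt\mu+\delta\sqrt\chi}.
\end{equation}
This way of accounting for a violated constraint is familiar from functional a posteriori error estimates \cite{Repin}.

\begin{theorem}\label{thm:corrected}
For an admissible problem, and under \eqref{eq:inner}, the matrix $Y$ is symmetric positive definite and
\[
\operatorname{spec}(YS_2)\subset\bigl[1,(\sqrt\mu+3\delta\sqrt\chi)^2\bigr].
\]
\end{theorem}

\begin{proof}
Let $C^\dagger=C^TL^{-1}$ and $\|g\|_{S_2^{-1}}=1$. Since $g^T\widehat S_2^{-1}g=\|C^\dagger g\|_{S_1}^2$, we have $1\le\|C^\dagger g\|_{S_1}\le\sqrt\mu$. Put
\[
r=g-L\widetilde Qg,\qquad v=C^T\widetilde Qg=C^\dagger g-C^\dagger r.
\]
From $S_2\preceq L$ we get $\|r\|_{L^{-1}}\le\delta\|g\|_{L^{-1}}\le\delta$. Moreover,
$\|C^\dagger r\|_{S_1}\le\sqrt\chi\,\|r\|_{L^{-1}}$ and $L^{-1}\preceq Q'\preceq4L^{-1}$. The numbers $a_1=\|v\|_{S_1}$ and $a_2=\sqrt\chi\,\|r\|_{Q'}$ therefore satisfy
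\[
a_1+a_2\ge1,\qquad a_1\le\sqrt\mu+\delta\sqrt\chi,\qquad a_2\le2\delta\sqrt\chi.
\]
Now $g^TYg=(1+t)a_1^2+(1+t^{-1})a_2^2\ge(a_1+a_2)^2\ge1$. Substituting the upper bounds on $a_1$ and $a_2$, and the value of $t$, gives $g^TYg\le(\sqrt\mu+3\delta\sqrt\chi)^2$.
\end{proof}

\begin{remark}
The correction cannot be omitted. Take
\[
C=I_2,\qquad S_1=\begin{bmatrix}1&0\\0&\chi\end{bmatrix},\qquad
\widetilde Q=\begin{bmatrix}1&\delta\\ \delta&1\end{bmatrix}.
\]
Then $Y_0S_2$ has trace $2+\delta^2(\chi+\chi^{-1})$ and determinant $(1-\delta^2)^2$, so the ratio of its eigenvalues is at least $\delta^4\chi^2/4$. At $\delta=\sqrt{\mu/\chi}$ this is $\mu^2/4$, whereas the ratio for $YS_2$ is at most $16\mu$.
\end{remark}

\subsection{Implementation and proof of the upper bound}

A product with $Y$ needs only two accurate inner solves:
\begin{equation}\label{eq:apply}
\begin{gathered}
v=C^T\widetilde Qg,\qquad z=(1+t^{-1})\chi\,Q'(g-Cv),\\
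Yg=z+\widetilde QC\bigl((1+t)S_1v-C^Tz\bigr).
\end{gathered}
\end{equation}

We use the classical Chebyshev bound \cite{Greenbaum}: if a positive definite system has preconditioned spectrum in $[1,s]$, then $i$ steps of Chebyshev iteration or of conjugate gradients reduce the energy norm of the error by a factor of at most $2\rho(s)^i$. Starting from zero, $i$ Chebyshev steps for $L$ with preconditioner $Q$ define a symmetric matrix $Q^{(i)}$. They use $i$ applications of $Q$ and $i-1$ products with $L$. Choose
\[
k_1=\left\lceil\frac{\Lambda/2+\log(3\Lambda)}{\theta(\beta)}\right\rceil,\quad
k_2=\left\lceil\frac{\log4}{\theta(\beta)}\right\rceil,\quad
\widetilde Q=Q^{(k_1)},\quad Q'=2Q^{(k_2)}.
\]
Then \eqref{eq:inner} holds with $\delta=\sqrt{\mu/\chi}/(3\Lambda)$. By Theorem~\ref{thm:corrected}, the spectrum of $YS_2$ lies in $[1,\widetilde\mu]$, where $\widetilde\mu=(1+1/\Lambda)^2\mu$.

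Apply conjugate gradients, with preconditioner $Y$ and a zero initial guess, to the first equation of \eqref{eq:elim}. By \eqref{eq:back}, the goal \eqref{eq:goal} is reached after
\[
i=\left\lceil\frac{\log(2\sqrt3/\varepsilon)}{\theta(\widetilde\mu)}\right\rceil
\le\frac{\log(1/\varepsilon)+4}{\theta(\widetilde\mu)}
\le\Bigl(1+\frac1\Lambda\Bigr)^2\frac{\log(1/\varepsilon)+4}{\theta(\mu)}
\]
iterations. The last inequality holds because $(s\theta(s))'=\theta(s)-\sqrt s/(s-1)\ge0$ for $s\ge2$.

Each iteration consists of \eqref{eq:apply} and one product with $S_2$, and so uses $2k_1+k_2$ products with each of $Q$, $C$ and $C^T$. The elimination and back substitution add one product with $C$ and one with $C^T$. Finally,
\[
2k_1+k_2+1\le\frac{\Lambda+2\log\Lambda+\log36+4\theta(\beta)}{\theta(\beta)}
\le\frac{\Lambda+2\log\Lambda+11}{\theta(\beta)}.
\]
This proves \eqref{eq:upper}. \qed

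\section{A lower bound for all methods}\label{sec:lower}

Denote the two factors in \eqref{eq:lower} by $\ell$ and $j$, in that order, and set
\[
J=\ell j,\qquad \sigma=\rho(\mu),\qquad \gamma=1+\frac{\mu-1}{\chi}.
\]
We have $\rho(\gamma)\le(\gamma-1)/4\le e^{-\Lambda}$ and $\gamma\le2\le\beta$. It follows that
\begin{equation}\label{eq:parameters}
\rho(\gamma)\le\rho(\beta)^\ell,\qquad \sigma^j\ge2\varepsilon.
\end{equation}
Fix a method with budget $(k,K)$ such that $\min\{k,K\}<J$. We show in three steps that it is not successful.
\begin{enumerate}
\item {\bf Step 1.} We construct a problem on a cycle whose solution decays by roughly the factor $\sigma$ over every $\ell$ nodes. Limiting the speed at which information travels along a graph is the idea behind the bounds in \cite{NY,Scaman}. The additional task here is to keep the BFBt eigenvalues below $\mu$.
\item {\bf Step 2.} We rescale the problem so that products with $C$ are useless unless they are accompanied by applications of $Q$.
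\item {\bf Step 3.} We hide the coordinates by random rotations, in the spirit of the reductions to block Krylov methods in \cite{Chewi,DEM}.
\end{enumerate}
In all three steps $n=m=2p$, and
\begin{equation}\label{eq:blocks}
A=I,\quad D=0,\quad B=\operatorname{diag}(I,\sqrt\chi I),\quad
S_1=\operatorname{diag}(I,\chi I),\quad b=c=0.
\end{equation}

\subsection{A problem on a cycle}

Let $Z$ be the cyclic shift of order $q$, with indices taken modulo $q$. For $t>1$ define
\[
M_q(t)=I+\frac{t-1}{4}(2I-Z-Z^T)
=\frac{(I-\rho(t)Z)(I-\rho(t)Z^T)}{(1-\rho(t))^2}.
\]
Its eigenvalues lie in $[1,t]$. Expanding the inverses of the two factors in geometric series gives
\begin{equation}\label{eq:green}
\bigl(M_q(t)^{-1}\bigr)_{aa'}=t^{-1/2}\sum_{i\in\mathbb Z}\rho(t)^{|a-a'+iq|}.
\end{equation}
The construction rests on the fact that keeping every $\ell$th row and column of such an inverse produces a multiple of another one.

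\begin{lemma}\label{lem:cycle}
There are symmetric positive semidefinite matrices $G$ and $H$ of order $2J$, with $G$ cyclically tridiagonal and $H$ diagonal, that have the following properties.
\begin{itemize}
\item[(i)] The eigenvalues of $G+H$ lie in $[1,\beta]$.
\item[(ii)] For $C=[\,G^{1/2}\ \ H^{1/2}\,]$ and the blocks \eqref{eq:blocks}, the eigenvalues of $\widehat S_2^{-1}S_2$ lie in $[1,\mu]$.
\item[(iii)] The matrix $S=G+\chi^{-1}H$ satisfies
\[
(S^{-1})_{JJ}=(S^{-1})_{00},\qquad
\frac{(S^{-1})_{J0}}{(S^{-1})_{00}}=\frac{2\sigma^j}{1+\sigma^{2j}}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:parameters} there is $\beta_0\in(1,\beta]$ with $\rho(\beta_0)^\ell=\rho(\gamma)$. Set
\[
L_0=M_{2J}(\beta_0),\qquad
F=(\beta_0/\gamma)^{1/4}\,[\,e_0\ \ e_\ell\ \ \cdots\ \ e_{(2j-1)\ell}\,],
\]
and let $H=FF^T$ and $G=L_0-H$. The sparsity patterns and (i) are immediate. By \eqref{eq:green},
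\begin{equation}\label{eq:sampling}
X:=F^TL_0^{-1}F=M_{2j}(\gamma)^{-1}.
\end{equation}
Thus every eigenvalue $\xi$ of $L_0^{-1}H$ lies in $\{0\}\cup[1/\gamma,1]$. In particular, $G$ is positive semidefinite.

\smallskip\noindent
{\em The BFBt eigenvalues.} Here $CC^T=L_0$, $CS_1C^T=L_0+(\chi-1)H$, and $S_2=S=L_0-(1-\chi^{-1})H$. The eigenvalues of $\widehat S_2^{-1}S_2$ are therefore
\[
\bigl(1+(\chi-1)\xi\bigr)\bigl(1-(1-\chi^{-1})\xi\bigr)
=1+\frac{(\chi-1)^2}{\chi}\,\xi(1-\xi).
\]
They lie between $1$ and $1+\chi(\gamma-1)=\mu$.

\smallskip\noindent
{\em The entries of $S^{-1}$.} We have $SL_0^{-1}F=F\bigl(I-(1-\chi^{-1})X\bigr)$. Together with \eqref{eq:sampling}, this gives
\[
F^TS^{-1}F=\bigl(X^{-1}-(1-\chi^{-1})I\bigr)^{-1}=\chi\,M_{2j}(\mu)^{-1}.
\]
By \eqref{eq:green}, the diagonal entries of $M_{2j}(\mu)^{-1}$ are all equal, and the ratio of its $(j,0)$ entry to a diagonal entry is $2\sigma^j/(1+\sigma^{2j})$.
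\end{proof}

\subsection{Forcing the use of the inner preconditioner}

Take the nodes $\tau_0\in(0,1)$ and $\tau_a=a$ for $a=1,\dots,K+1$. Let $\lambda_a$ be the value at zero of the Lagrange basis polynomial associated with $\tau_a$, and let $\lambda=\sum_a|\lambda_a|$. As $\tau_0\to0$ we have $\lambda_0\to1$ and $\lambda_a\to0$ for $a\ge1$. We may therefore fix $\tau_0$ so that
\begin{equation}\label{eq:omega}
\omega:=\frac{2\sigma^j}{\lambda(1+\sigma^{2j})}>\sigma^j\ge2\varepsilon.
\end{equation}
Let $\Sigma=\operatorname{diag}(\sqrt{\tau_a})$, and define unit vectors $f$ and $\tilde f$ by $f_a=\sqrt{|\lambda_a|/\lambda}$ and $\tilde f_a=\operatorname{sign}(\lambda_a)f_a$. Interpolation is exact up to degree $K+1$, so
\begin{equation}\label{eq:moments}
\tilde f^Tf=1/\lambda,\qquad \tilde f^T\Sigma^{2i}f=0\quad(1\le i\le K+1).
\end{equation}

Our model problem consists of \eqref{eq:blocks} and
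\begin{equation}\label{eq:model}
\begin{gathered}
C=[\,C_1\ \ C_2\,]=[\,G^{1/2}\otimes\Sigma\ \ \ H^{1/2}\otimes\Sigma\,],\\
Q=I\otimes\Sigma^{-2},\qquad d=e_0\otimes\Sigma f.
\end{gathered}
\end{equation}
We have $QL=(G+H)\otimes I$ and $S_2=S\otimes\Sigma^2$. The matrix $\widehat S_2^{-1}S_2$ is the Kronecker product of the one in Lemma~\ref{lem:cycle} with $I$. Hence the model problem is admissible.

Let $\mathcal E_{s,t}$ be the span of the vectors $Wd$, where $W$ is a product, in any order, of at most $s$ factors from $\{C_1C_1^T,C_2C_2^T\}$ and at most $t$ factors $Q$.

\begin{lemma}\label{lem:witness}
The vector $y=e_J\otimes\Sigma\tilde f$ is orthogonal to $\mathcal E_{K,k}$, and
\[
y^TS_2^{-1}d=\omega\,\|y\|_{S_2^{-1}}\|d\|_{S_2^{-1}}.
\]
\end{lemma}

\begin{proof}
Suppose $W$ has exactly $s\le K$ factors of the first kind and $t\le k$ factors $Q$. Then
\[
y^TWd=(e_J^TW_0e_0)\,\bigl(\tilde f^T\Sigma^{2(s-t+1)}f\bigr),
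\]
where $W_0$ is a product of $s$ factors from $\{G,H\}$. If $s<J$, the first factor vanishes, because the nodes $0$ and $J$ are at distance $J$ on the cycle. If $s\ge J$, then $K\ge J$, and hence $t\le k<J$. In this case the second factor vanishes by \eqref{eq:moments}.

For the second assertion, note that $\|y\|_{S_2^{-1}}^2=(S^{-1})_{JJ}$, $\|d\|_{S_2^{-1}}^2=(S^{-1})_{00}$ and $y^TS_2^{-1}d=(S^{-1})_{J0}/\lambda$, and apply Lemma~\ref{lem:cycle}(iii).
\end{proof}

\subsection{Adaptive and randomized methods}

Let $p_0$ be the length of $d$ in \eqref{eq:model}, let $K'=3K+k+1$, and fix an integer $r>8K'p_0$. We take $r$ copies of the model problem. A vector in $\mathbb R^{p_0r}$ is identified with a $p_0\times r$ array, on which $C_1$, $C_2$ and $Q$ act by left multiplication. Let $U_0,U_1,U_2$ be independent Haar-distributed orthogonal transformations of $\mathbb R^{p_0r}$. The method is run on the problem given by \eqref{eq:blocks} and
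\[
\overline C=U_0[\,C_1U_1^T\ \ C_2U_2^T\,],\qquad
\overline Q=U_0QU_0^T,\qquad \overline d=U_0(de_1^T),
\]
where $e_1\in\mathbb R^r$. Every realization is admissible, since $\operatorname{diag}(U_1,U_2)$ commutes with $S_1$.

\smallskip\noindent
{\em Revealing the rotations.} Each product is computed by evaluating one or two of the maps $U_i^T$ at vectors supplied by the method, multiplying by model matrices, and evaluating one or two of the maps $U_i$. At the start we evaluate $U_0$ to form $\overline d$. At the end we evaluate $X=U_0^Tw$, where $w$ is the last block of the output. There are at most $K'$ evaluations of transposed maps in all.

At any stage, let $\mathcal V_i$ be the span of the arguments of $U_i$ and the values of $U_i^T$ that have occurred so far. Conditionally on the seed and on these evaluations, $U_i$ is known on $\mathcal V_i$. Its restriction to $\mathcal V_i^\perp$ is a uniformly distributed isometry onto $(U_i\mathcal V_i)^\perp$, independently for $i=0,1,2$. This follows by induction from the invariance of Haar measure, because the argument of each evaluation is determined by the past.

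A new value of $U_i^T$ is therefore a known element of $\mathcal V_i$ plus a known multiple of a uniformly distributed unit vector in $\mathcal V_i^\perp$. Without changing the distribution of the process, we generate that unit vector by projecting a fresh standard Gaussian array onto $\mathcal V_i^\perp$ and normalizing. Draw the independent arrays $\Gamma_1,\dots,\Gamma_{K'}$ for this purpose in advance. The $a$th evaluation of a transposed map, say $U_i^T$, then has its value in $\mathcal V_i+\operatorname{span}\{\Gamma_a\}$.

\smallskip\noindent
{\em An invariant.} Let $z\in\mathbb R^r$ be the projection of $e_1$ onto the orthogonal complement of the rows of all the $\Gamma_a$. These rows span a uniformly distributed subspace of dimension $K'p_0$, so
\begin{equation}\label{eq:z}
\Gamma_az=0,\qquad e_1^Tz=\|z\|^2,\qquad \mathbb E\,(1-\|z\|^2)=K'p_0/r<1/8.
\end{equation}
Write $\mathcal V_iz=\{Vz:V\in\mathcal V_i\}$. We claim that after $s$ products with $\overline C$ and $t$ products with $\overline Q$,
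\[
\mathcal V_0z\subset\mathcal E_{s,t},\qquad
\mathcal V_iz\subset C_i^T\mathcal E_{s,t}\quad(i=1,2).
\]
This holds initially, when $\mathcal V_0$ is spanned by $de_1^T$ and $\mathcal V_1=\mathcal V_2=\{0\}$. By \eqref{eq:z}, an evaluation of $U_i^T$ does not enlarge $\mathcal V_iz$. Apart from such evaluations, a product with $\overline C^T$ adds an element of $C_i^T\mathcal V_0$ to $\mathcal V_i$ for $i=1,2$. A product with $\overline C$ adds an element of $C_1\mathcal V_1+C_2\mathcal V_2$ to $\mathcal V_0$, and a product with $\overline Q$ adds an element of $Q\mathcal V_0$ to $\mathcal V_0$. Each of these operations preserves the claim.

\smallskip\noindent
{\em The error.} It follows that $Xz\in\mathcal E_{K,k}$, and so $y^TXz=0$ by Lemma~\ref{lem:witness}. The exact solution corresponds to $X_*=S_2^{-1}de_1^T$, where $S_2$ is the matrix of the model problem. By the Cauchy--Schwarz inequality,
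\[
(y^TS_2^{-1}d)\,\|z\|^2=y^T(X_*-X)z
\le\|y\|_{S_2^{-1}}\,\|S_2^{1/2}(X_*-X)\|_F\,\|z\|.
\]
Denote the nested Schur complement of the rotated problem by $\overline S_2$. Lemma~\ref{lem:witness} and the observation after \eqref{eq:back} now give
\[
\|x-x_*\|_{\mathcal M_D}\ge\|w-w_*\|_{\overline S_2}
\ge\omega\|z\|\,\|w_*\|_{\overline S_2}
\ge\frac{\omega\|z\|}{\sqrt3}\,\|x_*\|_{\mathcal M_D}.
\]
By \eqref{eq:omega}, the goal \eqref{eq:goal} can hold only if $\|z\|^2<3/4$. By \eqref{eq:z} and Markov's inequality, this event has probability less than $1/2$. Hence there is a fixed choice of $U_0,U_1,U_2$ for which the method succeeds with probability less than $1/2$. This proves \eqref{eq:lower} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Application: two-grid inner solves for the Stokes--Darcy equations}\label{sec:mac}

The problems of Section~\ref{sec:lower} were designed to be difficult. We now show that the uncorrected formula is sensitive to inner solves on the test problem of \cite{Greif}, with a standard inner solver.

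The Stokes region is the unit square, divided into $n_1\times n_1$ cells of width $h=1/n_1$, with $n_1$ even. The pressure has one value per cell, and $C$ is the Marker-and-Cell divergence; see \cite{GH} for the scheme. We replace $C$ by $hC$ and $S_1$ by $h^2S_1/\nu$, where $\nu$ is the viscosity. This does not change the preconditioned matrix studied below. Then
\[
\|\phi\|_L^2=\sum_{\text{adjacent cells }a,a'}(\phi_a-\phi_{a'})^2
+\sum_{\text{cells $a$ along the interface}}\phi_a^2 .
\]
Gershgorin's theorem gives $L\preceq8I$, and summation along the columns of cells gives $\|\phi\|\le h^{-1}\|\phi\|_L$.

Call a grid function {\em interior} if it vanishes in the four layers of cells next to the boundary of the square. The Darcy term in $S_1$ involves only interface unknowns. Away from the boundary, $D$ is the five-point vector Laplacian, which commutes with the discrete gradient. Therefore
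\begin{equation}\label{eq:commute}
S_1C^T\phi=S_1^TC^T\phi=C^TL\phi\qquad\text{for all interior }\phi.
\end{equation}
We use no other structural property of $S_1$. Our results thus cover the nonsymmetric interface treatment of \cite{Greif,GH} as well as symmetric ones, with constants that do not depend on the physical parameters.

\subsection{The inner solver}

Group the cells into $2\times2$ blocks. Let $\bar\phi$ be the function obtained by averaging $\phi$ over each block, and let $\Pi$ be the $L$-orthogonal projector onto the blockwise constant functions. We use an exact Galerkin coarse correction, preceded and followed by one Richardson step. The error propagator and the approximate inverse defined by $k$ cycles are
\[
E=R(I-\Pi)R,\qquad R=I-L/8,\qquad Q_k=(I-E^k)L^{-1}.
\]

The usual argument shows that this method converges uniformly in $h$. The Poincar\'e inequality on a block gives $\|e-\bar e\|\le\|e\|_L/\sqrt2$ for every $e$. If $\Pi e=0$, then $\|e\|_L^2=(Le)^T(e-\bar e)$, so that $\|Le\|^2\ge2\|e\|_L^2$ and
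\[
\|Re\|_L^2\le\|e\|_L^2-\tfrac18\|Le\|^2\le\tfrac34\|e\|_L^2.
\]
Hence $E$, which is self-adjoint in the $L$-inner product, has its spectrum in $[0,3/4]$. In particular, \eqref{eq:inner} holds with $\widetilde Q=Q_k$, $\delta=(3/4)^k$ and $Q'=4Q_1$.

Piecewise constant prolongation has low order, and it is known that low-order transfers can amplify residuals; see \cite{Hemker}. The next lemma quantifies this effect for any number of cycles. Given an interior function $\phi$, we write $x\approx y$ if $\|x-y\|_L=\mathcal O(\|L\phi\|)$ with an absolute constant. This implies $\|L(x-y)\|=\mathcal O(\|L\phi\|)$.

\begin{lemma}\label{lem:twogrid}
Let $\phi$ be interior and let $\psi=\bar\phi-\phi$. Then $\psi$ is interior, $L\psi\approx4\psi$, and
\begin{equation}\label{eq:psi}
\|L\psi\|\ge\|\phi\|_L-\mathcal O(\|L\phi\|).
\end{equation}
If $f(t)$ is either $1-t^k$ or $(1-t^k)^{-1}$, and $a_f=\frac25\bigl(f(0)-f(5/8)\bigr)$, then
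\begin{equation}\label{eq:twoscale}
\begin{aligned}
f(E)\phi&\approx\tfrac15\bigl(f(0)+4f(5/8)\bigr)\phi+a_f\psi,\\
f(E)\psi&\approx a_f\phi+\tfrac15\bigl(4f(0)+f(5/8)\bigr)\psi,
\end{aligned}
\end{equation}
and $|a_f|\ge\frac25(5/8)^k$. All constants are independent of $k$ and $h$.
\end{lemma}

\begin{proof}
The four boundary layers form a union of blocks, so $\psi$ is interior. Extend $\phi$ by zero to $\mathbb Z^2$. By Parseval's identity, the sum of the squares of all its second differences is at most $\|L\phi\|^2$. A linear functional on a fixed rectangle of cells that annihilates affine functions is a linear combination of second differences in that rectangle.

Number the cells $(i,i')$ so that the blocks begin at even indices. For an affine function with slopes $\alpha$ and $\alpha'$, the function $\psi$ equals $\frac12\bigl(\alpha(-1)^i+\alpha'(-1)^{i'}\bigr)$. In that case $L\psi-4\psi$ vanishes, and so do the jumps of $\phi-\psi$ across faces between blocks. For a general interior $\phi$, both quantities consequently have Euclidean norm $\mathcal O(\|L\phi\|)$.

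Across faces inside a block, the jumps of $\psi$ and $\phi$ are opposite. Thus $\|\psi\|_L\ge\|\phi\|_L-\mathcal O(\|L\phi\|)$. Since $4\|\psi\|\ge\|\psi\|_L$, we obtain \eqref{eq:psi}.

Only faces between blocks contribute to the $L$-inner product of $\phi-\psi$ with a blockwise constant function. Hence $\Pi(\phi-\psi)\approx0$. Also $\Pi(\phi+\psi)=\phi+\psi$, $R\phi\approx\phi$ and $R\psi\approx\psi/2$. As $R$ and $I-\Pi$ do not increase the $L$-norm, we obtain
\[
E\phi\approx\tfrac12\phi-\tfrac14\psi,\qquad E\psi\approx-\tfrac14\phi+\tfrac18\psi.
\]
The vectors $z_0=\phi+2\psi$ and $z_1=2\phi-\psi$ therefore satisfy $Ez_0\approx0$ and $Ez_1\approx\frac58z_1$.

Since $k(3/4)^{k-1}\le2$, both choices of $f$ have Lipschitz constant at most $32$ on $[0,3/4]$. The spectral theorem gives $f(E)z_0\approx f(0)z_0$ and $f(E)z_1\approx f(5/8)z_1$. Substituting $\phi=(z_0+2z_1)/5$ and $\psi=(2z_0-z_1)/5$ yields \eqref{eq:twoscale}. The bound on $a_f$ is immediate.
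\end{proof}

\subsection{Conditioning of the preconditioned Schur complement}

\begin{theorem}\label{thm:mac}
Let $S_1$ be nonsingular and satisfy \eqref{eq:commute}, and let
$T_k=Q_kCS_1C^TQ_kS_2$, where $k\ge1$.
\begin{itemize}
\item Suppose $S_1$ is symmetric positive definite, and let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $T_k$. There are absolute constants $c_1,c_2>0$ such that
\begin{equation}\label{eq:maceig}
\min\bigl\{\mu_i^{1/2},\,\mu_{p+1-i}^{-1/2}\bigr\}
\ge\frac{c_1(5/8)^k}{h\sqrt i}-c_2,\qquad 1\le i\le p.
\end{equation}
\item Without any symmetry assumption, suppose $T_k$ is nonsingular. There are $c(k),h_0(k)>0$, depending only on $k$, such that for $h\le h_0(k)$,
\[
\|T_k\|_2\ge c(k)h^{-2},\qquad \|T_k^{-1}\|_2\ge c(k)h^{-2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $f(t)=1-t^k$, so that $Q_k=f(E)L^{-1}$. This matrix is symmetric.

\smallskip\noindent
{\em The symmetric case.} The eigenvalues of $T_k$ are the min-max values of
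\[
\mathcal R(g)=\frac{\|C^TQ_kg\|_{S_1}^2}{\|g\|_{S_2^{-1}}^2},
\qquad\text{where}\quad \|g\|_{S_2^{-1}}=\min_{Cv=g}\|v\|_{S_1}.
\]
Let $\phi\ne0$ be interior. By \eqref{eq:commute}, $\|C^T\phi\|_{S_1}=\|L\phi\|$, and for every $v$,
\[
|(Cv)^TL\psi|=|v^TS_1C^T\psi|\le\|v\|_{S_1}\|L\psi\|.
\]
Combining this with Lemma~\ref{lem:twogrid}, we find that
\begin{equation}\label{eq:energy}
Cv=Lf(E)^{\pm1}\phi\quad\Longrightarrow\quad
\|v\|_{S_1}\ge\tfrac25(5/8)^k\|\phi\|_L-\mathcal O(\|L\phi\|).
\end{equation}
For $g_+=L\phi$, the denominator of $\mathcal R$ is at most $\|L\phi\|^2$, and \eqref{eq:energy} applies to the numerator. For $g_-=Lf(E)^{-1}\phi$, the numerator equals $\|L\phi\|^2$, and \eqref{eq:energy} applies to the denominator. Hence
\begin{equation}\label{eq:rayleigh}
\min\bigl\{\mathcal R(g_+)^{1/2},\mathcal R(g_-)^{-1/2}\bigr\}
\ge\tfrac25(5/8)^k\frac{\|\phi\|_L}{\|L\phi\|}-\mathcal O(1).
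\end{equation}

By taking $c_2\ge100c_1$ we may assume that $n_1/\sqrt i\ge100$. The interior region then contains $i$ squares of side $s=\lceil n_1/(4\sqrt i)\rceil$ cells, separated by at least two cells. On each square place the function $\sin^2(\pi a/s)\sin^2(\pi a'/s)$, $1\le a,a'\le s$. Its $L$-norm is bounded below by an absolute constant, and its image under $L$ has norm $\mathcal O(1/s)$. These functions are orthogonal with respect to both $L$ and $L^2$. On their $i$-dimensional span, therefore, $\|L\phi\|=\mathcal O(h\sqrt i)\,\|\phi\|_L$. The maps $\phi\mapsto g_\pm$ are linear and injective, so \eqref{eq:maceig} follows from \eqref{eq:rayleigh} and the Courant--Fischer theorem.

\smallskip\noindent
{\em The norm of $T_k$.} From now on, constants may depend on $k$. By \eqref{eq:commute}, both $S_2$ and $S_2^T$ fix $L\phi$ for every interior $\phi$. Let $\phi$ consist of samples of a fixed nonzero smooth function with compact support in the open square. For small $h$, the norms $\|\phi\|_L$ and $\|L\psi\|$ lie between positive constants, whereas $\|L\phi\|=\mathcal O(h)$.

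Let $\phi_1$ be the interior function on the right of the first line of \eqref{eq:twoscale}, and let $x=Q_k^{-1}\phi_1=Lf(E)^{-1}\phi_1$. Since $f(E)^{-1}\phi_1\approx\phi$, we have $\|x\|=\mathcal O(h)$. On the other hand, by \eqref{eq:commute},
\[
x^TT_kL\phi=(L\phi_1)^TLf(E)\phi=a_f^2\|L\psi\|^2+\mathcal O(h).
\]
This gives the bound on $\|T_k\|_2$.

\smallskip\noindent
{\em The norm of $T_k^{-1}$.} For small $h$, the function $\phi'=L\phi$ is interior, with $\|\phi'\|_L=\mathcal O(h^2)$ and $\|L\phi'\|=\mathcal O(h^3)$. Put $\psi'=\overline{\phi'}-\phi'$, so that $\|\psi'\|=\mathcal O(h^2)$. Apply Lemma~\ref{lem:twogrid} to $\phi'$ and $1/f$. Up to errors $\mathcal O(h^3)$ in the $L$-norm, it gives
\[
f(E)^{-1}\psi'=a\phi'+a'\psi'=L\phi_2,\qquad\text{where }\ \phi_2:=a\phi+\tfrac14a'\psi'.
\]
Here $a=a_{1/f}\ne0$ and $a'$ are independent of $h$. The vector
\[
y=Q_kCS_1C^T\phi_2=f(E)L\phi_2
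\]
thus satisfies $\|y-\psi'\|_L=\mathcal O(h^3)$, and so $\|y\|=\mathcal O(h^2)$. Since $T_k^{-1}y=S_2^{-1}Q_k^{-1}\phi_2$ and $S_2^TL\psi=L\psi$, another use of \eqref{eq:twoscale} gives
\[
(L\psi)^TT_k^{-1}y=(L\psi)^TLf(E)^{-1}\phi_2=a^2\|L\psi\|^2+\mathcal O(h).
\]
This gives the bound on $\|T_k^{-1}\|_2$.
\end{proof}

For every fixed number of cycles, the condition number of $T_k$ is therefore of order at least $h^{-4}$. In the symmetric case this is not the effect of a few outliers. By \eqref{eq:maceig}, for fixed $k$ and small $h$, a positive proportion of all the eigenvalues lies below any given positive threshold. Keeping the spectrum away from zero requires $k$ to grow at least like $\log(1/h)$. By contrast, Theorem~\ref{thm:corrected} shows that in the symmetric case the corrected preconditioner retains the lower bound $1$ of \cite{Greif} for every $k\ge1$, once $S_1$ is normalized as in \eqref{eq:admissible}.

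\section{Concluding remarks}\label{sec:conc}

With exact inner solves, the spectrum of $\widehat S_2^{-1}S_2$ bounds the work needed to solve \eqref{eq:system}. When only a preconditioner for $CC^T$ is available, the condition number of $S_1$ enters the cost of every digit of accuracy. Theorem~\ref{thm:main} determines this cost in the symmetric case, and shows that a corrected BFBt iteration is asymptotically optimal among all methods based on matrix-vector products.

Theorem~\ref{thm:main} is a worst-case statement and does not prevent faster solvers for particular differential equations. For example, the practical Stokes--Darcy preconditioner in \cite{Greif} replaces the viscous part of \eqref{eq:bfbt} by $\nu I$. That step uses information beyond \eqref{eq:admissible}, and Theorem~\ref{thm:mac} does not apply to the resulting preconditioner. Our results show that some additional information is necessary to remove the logarithmic factor.

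For nonsymmetric $S_1$ we have proved only the norm estimates of Theorem~\ref{thm:mac}. The sharp cost of the inner iterations in that setting, including its dependence on the size of the skew-symmetric part, remains open.

\end{document}
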